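# RULER DECODING: THE SHARP PRICE OF CAUSAL COUPLING FOR SEMANTIC CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A batch of correlated autoregressive samples is *causal* if each lane keeps its next-token law given everything the batch has shown. Prefix-balanced decoding is optimal under this contract for counts of exact prefixes. Users count answers, however, and an answer is a union of many long strings. We determine how large a batch must be, in the worst case, before causal coupling can balance such semantic classes. Consider outputs of length $T$ whose tokens have probability at least $\gamma$. If lanes advance in lockstep, the critical batch size is $\Theta(T)$ for fixed $\gamma$. If lanes may pause, it is $\Theta(\gamma^{-1}\log T)$ for all $T\ge\gamma^{-2}$. The lower bounds hold even for couplings that know the target. The upper bound is attained by *ruler decoding*, which uses conditional class probabilities to schedule tokens at power-of-two periods. It finishes in $3T$ rounds, balances any number of classes at once, and retains every prefix-count law of prefix-balanced decoding. Even when its predictions are wrong, it hits every event at least as often as $K/(1+\varepsilon)$ independent samples would.

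## 1 INTRODUCTION

Correlating $K$ generations can improve a batch while leaving each generation's law unchanged (Vilnis et al., 2023; Li et al., 2026). Anonymous (2026) asks that this validity survive inspection of the unfinished batch. That paper proves that prefix-balanced decoding (PBD) then minimizes every prefix count in convex order. It leaves semantic unions of leaves open and shows that PBD can cover them less often than independent (IID) sampling. Its variance bound also grows with depth. Both limits matter for long outputs, where lanes soon stop sharing prefixes and the answer is settled much later.

Our question is: *how many lanes does a causal sampler need in order to balance the final answers of an arbitrary long decoder?* Without causality the answer is a constant, since one can allocate lanes to answers first and generate the text afterwards. With causality, lanes can cancel each other's fluctuations only if those fluctuations occur in the same round.

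Timing is therefore a resource. A pause is equivalent to a token of probability one, and inserting such tokens leaves the optimal prefix counts unchanged (Anonymous, 2026, Appendix A.7). We show that for semantic counts, pauses reduce the required batch size exponentially. We also show that no pausing rule reduces it further.

**Table 1: Batch size needed to halve the worst-case IID variance of class counts.**

| Contract | Critical batch size |
|---|---|
| Correct endpoint marginals | $\Theta(1)$ |
| Causal, with pauses ($T\ge\gamma^{-2}$) | $\Theta(\gamma^{-1}\log T)$ |
| Causal, in lockstep (fixed $\gamma$) | $\Theta(T)$ |

The construction takes a predictor of the decoder's own final answer and never needs to know which answer is correct. Its guarantee degrades with the predictor's squared error, and even a useless predictor costs at most a factor $1+\varepsilon$ against IID sampling. Appendix A contains complete proofs.

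## 2 THE CONTRACT AND THE RULER CONSTRUCTION

**Decoders and pauses.** A decoder is a finite rooted tree of depth at most $T$, with a positive law $q_v$ on the children of each internal node $v$. Its leaf law is $P$. It has *floor* $\gamma\in(0,1/2]$ if every $q_v(c)\ge\gamma$, as happens after improbable tokens are truncated. Lane $r\le K$ is at $V_t^r$ after round $t$ and ends at $Y^r$. The public history is $\mathcal F_t$. For a set $A$ of leaves, $N_A$ counts the lanes ending in $A$.

**Definition 1 (Causal coupling with pauses).** *After each round $t$, an $\mathcal F_t$-measurable set of unfinished lanes is declared active. The other lanes keep their prefixes. Each active lane satisfies*

$$\mathbb P(V^r_{t+1}=c\mid\mathcal F_t)=q_{V_t^r}(c),\tag{1}$$

*and every lane finishes almost surely. The coupling is* lockstep *if unfinished lanes are always active.*

Equation (1) is the contract of Anonymous (2026), whose optimality theorem concerns the lockstep case. With or without pauses, each lane's completion has law $P(\cdot\mid V_t^r)$ given $\mathcal F_t$.

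**Why pauses matter.** Let a fair first token move the probability of $A$ from $1/2$ to $3/4$ or $1/4$. On the first branch, the next token decides $A$. On the second, a forced token comes before the decision. Take $K=2$.

Lockstep lanes that split make their decisions in different rounds, which contributes $3/8$ to $\operatorname{Var}N_A$. Lanes that stay together contribute at least $1/4+1/4$. So every lockstep coupling has variance at least $3/8$. With one pause, the lanes can split and then make opposite decisions, giving $N_A=1$ surely.

**Features.** Attach a vector $\psi_c\in\mathbb R^d$ to each nonroot node, with $\sum_cq_v(c)\psi_c=0$ over the children of each $v$. The main example is the centered change in a predicted answer distribution. Let $\Psi(v)$ be the sum of the features on the path to $v$, and put

$$W_v=\sum_{c\text{ child of }v}|\psi_c|^2 .$$

The features have *budget* $\tau>0$ if $\sum_vW_v\le\tau$ along every path. A budget can be enforced online by setting the features to zero from the first node that would exceed it.

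**The schedule.** Give $v$ the period

$$\pi_v=\text{the least power of two that is at least }\max\{1,\,TW_v/\tau\}.\tag{2}$$

In round $t=1,2,\dots$, a lane at $v$ is active exactly when $\pi_v$ divides $t$. Influential tokens thus gather in a few rounds, spaced like the long marks on a ruler.

**Balancing one round.** Fix $\varepsilon\in(0,1]$, and write $\alpha=1/(1+\varepsilon)$ and $\lambda=\varepsilon/3$. At each active prefix, arrange the children in a binary tree with the large features near the top. Pass the lane count down this tree, rounding each subtotal to an adjacent integer. Each split needs at most one coin.

Coins of equal depth are tossed jointly across *all* active prefixes. Coin $i$ has a bias $x_i$ and moves the expected feature sum along a vector $e_i$, scaled so that $|e_i|\le1$. For $i=1,2,\dots$, draw $\xi_i\sim\mathrm{Bernoulli}(x_i)$ and update every $j>i$ by

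$$x_j\leftarrow x_j-\lambda s_j\Big\langle e_j,\Big(I+\lambda\sum_{l>i}s_le_le_l^\top\Big)^{-1}e_i\Big\rangle(\xi_i-x_i),\qquad s_l=x_l(1-x_l).\tag{3}$$

The coins stay private until the round ends. Appendix A.2 specifies the trees, biases and vectors. A round takes polynomially many arithmetic operations and reads only the probabilities and features at occupied prefixes.

## 3 BALANCE OF SEMANTIC OCCUPANCY

**Lemma 1 (One round).** *Suppose every active prefix has $W_v\le W$, and $n_v$ lanes are at $v$. The rule above satisfies (1) and sends $\lfloor n_vq_v(c)\rfloor$ or $\lceil n_vq_v(c)\rceil$ lanes to each child $c$. If active lane $r$ moves from $v_r$ to $c_r$, then for all weights $a_c\ge0$ and all $\theta\in\mathbb R^d$,*

$$\mathbb E\prod_r\big(a_{c_r}e^{\langle\theta,\psi_{c_r}\rangle}\big)^\alpha\le\Big(e^{24W|\theta|^2/\varepsilon}\prod_r\sum_cq_{v_r}(c)a_c\Big)^\alpha .\tag{4}$$

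The cost of a round is set by its most influential prefix, however many lanes move.

**Theorem 1 (Balance at every length).** *Fix a decoder, features with budget $\tau$, and $K\ge1$. Put $\kappa=72\,\varepsilon^{-1}\tau\log_2(12T)$. Ruler decoding is causal and ends within $3T$ rounds. Moreover:*

*(i) every prefix count has the same law as under PBD;*

*(ii) for every function $h\ge0$ on the leaves and every $\theta\in\mathbb R^d$,*

$$\mathbb E\prod_{r=1}^K\big(h(Y^r)e^{\langle\theta,\Psi(Y^r)\rangle}\big)^\alpha\le\Big(e^{\kappa|\theta|^2/2}\,(\mathbb E_Ph)^K\Big)^\alpha ;\tag{5}$$

*(iii) for every set $A$ of leaves and every real function $f$ on the leaves,*

$$\mathbb P(N_A>0)\ge1-(1-P(A))^{K/(1+\varepsilon)},\tag{6}$$

$$\operatorname{Var}\sum_rf(Y^r)\le(1+\varepsilon)\min_\theta\Big\{K\operatorname{Var}_P\big(f-\langle\theta,\Psi\rangle\big)+\kappa|\theta|^2\Big\}.\tag{7}$$

The constant $\kappa$ does not depend on $K$ or $d$. The part of $f$ explained by the features therefore has bounded variance as the batch grows. Taking $\theta=0$ shows that no statistic is more than $1+\varepsilon$ times as variable as under IID sampling.

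**Why the length enters logarithmically.** A lane spends at most $\pi_v$ rounds at $v$, and the budget makes these times sum to at most $3T$. A round admitting period $2^i$ costs about $\tau2^i/T$, and there are about $T/2^i$ such rounds. Each of the $O(\log T)$ periods therefore costs $O(\tau)$.

**Semantic classes.** For a general decoder, merge the children of $v$ that have probability at least $\gamma$ into one outcome. Let $\sigma^2_v(A)$ be the variance, under $q_v$, of the conditional probability of $A$ given this coarsened outcome. Then

$$r_\gamma(A)=\sum_vP(v)\,\sigma_v^2(A)$$

is the variance carried by rare tokens, where $P(v)$ is the probability of visiting $v$. It vanishes when the decoder has floor $\gamma$. Put $\Lambda=\gamma^{-1}\log_2(12T)$.

**Theorem 2 (All classes at once).** *Fix any decoder and any partition of its leaves. Each of the following holds for ruler decoding with suitable features computed from the conditional class probabilities.*

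*(a) For a universal constant $C$, every class $A$ satisfies*

$$\operatorname{Var}N_A\le\frac C\varepsilon\,\Lambda\log\Big(2+\frac K\Lambda\Big)+(1+\varepsilon)K\,r_\gamma(A).\tag{8}$$

*(b) Suppose the decoder has floor $\gamma$, and fix $s\ge\max\{1,\log K\}$. Every class with $KP(A)\ge1080\,s^2\Lambda/\varepsilon$ satisfies $\mathbb P(N_A=0)\le e^{-sKP(A)/5}$.*

With a fixed floor, answer frequencies thus have mean-square error $O(K^{-2}\log T\log K)$. The number of classes plays no role. Part (b) gives a miss probability that decays faster than exponentially in $K$.

## 4 THE PRICE OF CAUSALITY

IID sampling always gives $\operatorname{Var}N_A\le K/4$. The next two theorems give decoders on which small batches can do almost no better.

**Theorem 3 (Lockstep lower bound).** *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every $T$, some decoder of depth at most $T$ and floor $1/2$ has an event $A$ with $P(A)=1/2$ such that every lockstep coupling of $K\le c_\eta T$ lanes satisfies*

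$$\operatorname{Var}N_A\ge(1-\eta)K/4.\tag{9}$$

**Theorem 4 (Lower bound with pauses).** *For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For every $\gamma\in(0,1/2]$ and $T\ge\gamma^{-2}$, some decoder of depth at most $T$ and floor $\gamma$ has an event $A$ with $|P(A)-1/2|\le\eta$ such that (9) holds for every causal coupling of $K\le c_\eta\gamma^{-1}\log T$ lanes.*

Competitors in Theorem 4 may know $A$ and pause for as long as they like. For $K=2$, the identity $\mathbb P(N_A>0)=3P(A)-2P(A)^2-\frac12\operatorname{Var}N_A$ shows that they improve on IID pass@2 by at most $\eta/4$. An endpoint coupling improves it by about $1/4$.

**Proof idea.** Both decoders are built on a small tree of stages whose variances double with depth. Two lanes that share stages until they separate accumulate positive covariance that offsets almost everything they gain by separating. A real gain must therefore come from lanes in *different* stages.

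Against lockstep couplings, each stage gets its own time window, and $T$ rounds hold $\Theta(T)$ stages. Against pausing, each stage is a random walk with its own step size. Walks with very different step sizes are nearly uncorrelated under every schedule, and length $T$ allows $\Theta(\log T)$ such sizes. Skewing the steps gives the factor $\gamma^{-1}$.

**The critical batch size.** Let $K^*(T,\gamma)$ be the least $K_0$ with this property: for all $K\ge K_0$, every partitioned decoder of depth at most $T$ and floor $\gamma$ admits a coupling with $\max_A\operatorname{Var}N_A\le K/8$.

**Corollary 1.** *There are universal constants $c,C>0$ such that*

$$cT\le K^*_{\rm lockstep}\le CT/\gamma,\qquad\quad c\,\frac{\log T}\gamma\le K^*_{\rm pauses}\le C\,\frac{\log T}\gamma\quad(T\ge\gamma^{-2}).$$

The same orders hold with $1/8$ replaced by any constant in $(0,1/4)$. It also follows that the factor $\log T$ in Theorem 1 is necessary. A bound $\kappa=o(\tau\log T)$ at $\varepsilon=1$ would contradict Theorem 4 through the proof of Theorem 2.

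## 5 RELATED WORK AND SCOPE

**Relation to earlier couplings.** The contract, PBD and its optimality are due to Anonymous (2026). That paper can balance known classes by revealing the class before the text, which changes the public factorization. We keep the decoder's tokens and change only their timing. Array-RQMC and antithetic Markov samplers also couple chains at different states (L'Ecuyer et al., 2008; Craiu & Meng, 2005; Nüsken & Pavliotis, 2019; Farell, 2026). They advance their chains together, and Theorem 3 constrains every such scheme that obeys (1). Owen (1997) proved a related guarantee of small worst-case loss for Latin hypercube sampling.

**Origin of the tools.** Dimension-free vector balancing goes back to Banaszczyk (1998) and Bansal et al. (2018). Bounds of the ridge form (7) are known for a single joint draw (Harshaw et al., 2024; Ercan, 2026, Theorem 1.6). Bansal (2019) combines constrained rounding with nearly independent concentration. Our count tree is the branching scheme of Crisan & Lyons (2002), and (3) is a list-sequential rule in the sense of Bondesson & Thorburn (2008). The stability argument in Appendix A.2 follows the approach of Brändén & Jonasson (2012). Power-of-two periods are a classical scheduling device (Roundy, 1985). Lemma 1 belongs to this line of one-step results. Our contribution is the dependence on output length, including the lower bounds against all causal couplings.

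**Scope and use.** Theorem 2 uses exact class probabilities. With a learned predictor, the applicable statement is (7). The constants are not optimized, and we report no experiments. The lower bounds are worst-case statements and do not rule out small-batch gains on particular models. The prefix laws in Theorem 1(i) are optimal among lockstep couplings. We do not know whether the factor $\log(2+K/\Lambda)$ in (8) is needed far above the threshold.

## 6 CONCLUSION

Causal coupling can balance all final answers of a long decoder simultaneously. For a fixed token floor, the worst case requires linearly many lanes in lockstep and logarithmically many with pauses. Ruler decoding attains the smaller threshold in at most three times as many rounds, keeps the prefix-count laws of PBD, and gives up little against IID sampling on any other event.

## REFERENCES

Anonymous. Prefix-balanced decoding: Optimal occupancy under causal coupling. Submission to ICLR 2027, 2026.

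W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*, 2018.

L. Bondesson and D. Thorburn. A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics*, 2008.

P. Brändén and J. Jonasson. Negative dependence in sampling. *Scandinavian Journal of Statistics*, 2012.

R. V. Craiu and X.-L. Meng. Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo. *Annals of Statistics*, 2005.

D. Crisan and T. Lyons. Minimal entropy approximations and optimal algorithms. *Monte Carlo Methods and Applications*, 2002.

L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

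E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

R. Farell. How should parallel Langevin chains share noise? arXiv:2611.19784, 2026.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 2024.

P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 2008.

M. Y. Li, A. Zhan, K. Gandhi, N. D. Goodman, and E. B. Fox. QuasiMoTTo: Quasi-Monte Carlo test-time scaling. arXiv:2607.01179, 2026.

N. Nüsken and G. A. Pavliotis. Constructing sampling schemes via coupling: Markov semigroups and optimal transport. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.

A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 1997.

R. Roundy. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science*, 1985.

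L. Vilnis, Y. Zemlyanskiy, P. Murray, A. Passos, and S. Sanghai. Arithmetic sampling: Parallel diverse decoding for large language models. *ICML*, 2023.

## A COMPLETE PROOFS

Sections A.1 and A.2 prove Lemma 1, and Sections A.3 and A.4 derive the upper bounds. Sections A.5–A.7 prove the lower bounds and can be read independently.

### A.1 JOINTLY TOSSED COINS

**Lemma 2.** *Run (3) from biases $\beta\in[0,1]^N$ with $|e_j|\le1$. The biases stay in $[0,1]$, and $\mathbb E\xi=\beta$. For all $F_j:\{0,1\}\to[0,\infty)$ and all $\theta$,*

$$\mathbb E\prod_j\big(F_j(\xi_j)e^{(\xi_j-\beta_j)\langle\theta,e_j\rangle}\big)^\alpha\le\Big(e^{|\theta|^2/(2\lambda)}\prod_j\mathbb EF_j(\xi_j)\Big)^\alpha .$$

*Proof.* Regard step $i$ as also replacing $x_i$ by $\xi_i$. At that step write

$$\Delta=\xi_i-x_i,\qquad G=\sum_{j>i}s_je_je_j^\top,\qquad w=(I+\lambda G)^{-1}e_i .$$

Since $|w|\le1$, coordinate $j>i$ moves by at most $s_j\le\min\{x_j,1-x_j\}$. Every move has conditional mean zero. This proves the first two claims.

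By continuity we may assume $F_j>0$. Define

$$f_j(u,\phi)=(1-u)F_j(0)+uF_j(1)e^{\langle\theta-\phi,e_j\rangle},$$

$$H(x,\phi)=\sum_j\log f_j(x_j,\phi)+\Big\langle\phi,\sum_jx_je_j\Big\rangle+\frac{|\phi|^2}{2\lambda},\qquad U(x)=\min_\phi H(x,\phi).$$

The minimum exists by strong convexity in $\phi$. Choosing $\phi=\theta$ at the start, and evaluating directly at the end, gives

$$U(\beta)\le\sum_j\log\mathbb EF_j(\xi_j)+\Big\langle\theta,\sum_j\beta_je_j\Big\rangle+\frac{|\theta|^2}{2\lambda},\qquad U(\xi)=\sum_j\log F_j(\xi_j)+\Big\langle\theta,\sum_j\xi_je_j\Big\rangle .$$

It therefore suffices to show that $e^{\alpha U}$ is a supermartingale.

Consider step $i$, from $x$ to $x'$. If $s_i=0$, nothing moves. Otherwise fix the minimizer $\phi$ at $x$, drop it from the notation, and set $g_j=(f_j(1)-f_j(0))/f_j(x_j)$. The equation $\nabla_\phi H=0$ reads

$$\phi=\lambda\sum_j\Big(\frac{x_jf_j(1)}{f_j(x_j)}-x_j\Big)e_j=\lambda\sum_{j\ge i}s_jg_je_j .\tag{10}$$

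The vector $\sum_jx_je_j$ changes by $\Delta(e_i-\lambda Gw)=\Delta w$. Apply $\log(1+z)\le z$ to the coordinates $j>i$, and then use (10):

$$\begin{aligned}U(x')-U(x)&\le H(x',\phi)-H(x,\phi)\\&\le\log(1+g_i\Delta)-\lambda\Delta\sum_{j>i}s_jg_j\langle e_j,w\rangle+\Delta\langle\phi,w\rangle\\&=\log(1+y)+by,\end{aligned}$$

where $y=g_i\Delta$ and $b=\lambda s_i\langle e_i,w\rangle\in[0,\lambda s_i]$.

The variable $y$ has mean zero, and $0<1+y=f_i(\xi_i)/f_i(x_i)\le1/s_i$. Hence $0\le b(1+y)\le\lambda$ on the whole segment between the two possible values of $y$. On that segment, the second derivative of $(1+y)^\alpha e^{\alpha by}$ has the sign of

$$\alpha\big(1+b(1+y)\big)^2-1\le\alpha(1+\varepsilon/3)^2-1\le0 .$$

Jensen's inequality gives $\mathbb E\,e^{\alpha(U(x')-U(x))}\le1$. □

If instead $|e_j|^2\le D$, run (3) with $e_j/\sqrt D$. The factor in Lemma 2 becomes $e^{D|\theta|^2/(2\lambda)}$.

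### A.2 ONE ROUND

*Proof of Lemma 1.*

**The binary tree.** Fix an active prefix $v$ with $n$ lanes and $b$ children. Give child $c$ the code length $\lceil\log_2(W_v/|\psi_c|^2)\rceil+1$ if $\psi_c\ne0$, and $\lceil\log_2b\rceil+1$ otherwise. These lengths satisfy Kraft's inequality. Take a corresponding prefix code and contract its unary nodes. Call the nodes of the resulting tree *blocks*, and identify each with the set of children of $v$ below it. Every $c$ in an internal block of depth $\ell$ satisfies

$$|\psi_c|^2\le2^{1-\ell}W.\tag{11}$$

**The counts.** For a block $B$, let $x_B=n\sum_{c\in B}q_v(c)$, with fractional part $u_B$. The block receives $\lfloor x_B\rfloor+I_B$ lanes, where $I_B\in\{0,1\}$ and the root block has $I=0$. If $B$ splits into $L$ and $R$, conservation requires

$$I_L+I_R=I_B+\lfloor u_L+u_R\rfloor .$$

If the right side is $0$ or $2$, both bits are forced. If it is $1$, a coin sets $I_L=1$ with probability

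$$\beta_B=\frac{u_L}{u_L+u_R}\quad\text{if }u_L+u_R<1,\qquad\quad\beta_B=\frac{1-u_R}{2-u_L-u_R}\quad\text{otherwise}.$$

Here $0/0=1/2$. Call these the first and second cases.

Suppose each coin has its prescribed bias given all coins of smaller depth. Induction down the tree gives $\mathbb P(I_B=1)=u_B$. The final counts $M_c$ therefore have means $nq_v(c)$ and take only the adjacent integer values. Assigning them to the lanes by a uniform permutation gives (1).

**The coin vectors.** Imagine starting from $I_B=i$ and using independent coins below $B$. In that experiment define

$$g_B^i(a)=\mathbb E\prod_{c\in B}a_c^{M_c},\qquad m_B^i=\mathbb E\sum_{c\in B}M_c\psi_c,\qquad d_B=m_B^1-m_B^0 .$$

For a singleton, $d_{\{c\}}=\psi_c$. In the first case $d_B=\beta_Bd_L+(1-\beta_B)d_R$, and in the second $d_B=\beta_Bd_R+(1-\beta_B)d_L$. So $d_B$ is a convex combination of the features in $B$.

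Give the coin at $B$ the vector $e_B=d_L-d_R$. By (11), coins of depth $\ell$ have $|e_B|^2\le D_\ell:=2^{3-\ell}W$. For $\ell=0,1,\dots$, the sampler tosses all required coins of depth $\ell$, from all active prefixes, by (3) with scale $\sqrt{D_\ell}$.

**Composition over depths.** Track the product of $\big(g_B^{I_B}(a)\,e^{\langle\theta,m_B^{I_B}\rangle}\big)^\alpha$ over the current frontier of blocks. A forced split leaves it unchanged.

A coin $\xi$ at $B$ replaces $g_B^{I_B}$ by $F(\xi)$, where $F(1)=g_L^1g_R^0$ and $F(0)=g_L^0g_R^1$. We have $\mathbb EF(\xi)=g_B^{I_B}$. The coin also adds $(\xi-\beta_B)e_B$ to the sum of the means.

By Lemma 2, depth $\ell$ multiplies the expected product by at most $e^{\alpha D_\ell|\theta|^2/(2\lambda)}$, and $\sum_\ell D_\ell/(2\lambda)\le24W/\varepsilon$. The final product is the one on the left of (4). At each root block, $m^0=n\sum_cq_v(c)\psi_c=0$. It remains to prove that the root polynomial $g=g^0$ satisfies

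$$g(a)\le\Big(\sum_cq_v(c)a_c\Big)^n.\tag{12}$$

**Proof of (12).** Let every $a_c$ lie in the open upper half-plane. We claim that $g_B^0$ and $g_B^1$ are nonzero, and that $h_B=g_B^1/g_B^0$ lies in that half-plane. For a singleton, $h_B=a_c$. The inductive step follows from

$$g_B^0=g_L^0g_R^0,\qquad h_B=\beta_Bh_L+(1-\beta_B)h_R$$

in the first case, and from

$$g_B^1=g_L^1g_R^1,\qquad 1/h_B=\beta_B/h_R+(1-\beta_B)/h_L$$

in the second.

Now take real $a_c>0$. The real monic polynomial $z\mapsto g(a+z\mathbf 1)$ has degree $n$. It has no zeros in the upper half-plane and none in $[0,\infty)$, so it equals $\prod_{j=1}^n(z+z_j)$ with all $z_j>0$. Its coefficient of $z^{n-1}$ is $\sum_jz_j=\sum_ca_c\mathbb EM_c=n\sum_cq_v(c)a_c$. The arithmetic–geometric mean inequality gives (12), and continuity covers zero weights. □

### A.3 THE RULER SCHEDULE

*Proof of Theorem 1.* A lane spends at most $\pi_v\le1+2TW_v/\tau$ rounds at $v$. Summing along its path gives at most $3T$ rounds.

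By induction along the path to $v$, all lanes that reach $v$ arrive in the same round and leave in the same round. By Lemma 1, the coupling is causal. Each child count is, conditionally on the past, the mean-preserving adjacent rounding of $q_v(c)$ times the parent count. This is the recursion defining the PBD count laws, which proves (i).

Let $2^{\nu(t)}$ be the largest power of two dividing $t$. Every prefix active in round $t$ has $W_v\le\tau\pi_v/T\le\tau2^{\nu(t)}/T$, and the sampler uses this last value as $W$. Extend $h$ to prefixes by $h(v)=\mathbb E_P[h(Y)\mid v]$, and put

$$Z_t=\prod_r\big(h(V_t^r)e^{\langle\theta,\Psi(V_t^r)\rangle}\big)^\alpha .$$

Lemma 1 with $a_c=h(c)$ gives

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\exp\Big(\frac{24\alpha\tau\,2^{\nu(t)}|\theta|^2}{\varepsilon T}\Big)Z_{t-1}.$$

Also $\sum_{t\le N}2^{\nu(t)}=N+\sum_{i\ge1}2^{i-1}\lfloor N/2^i\rfloor\le\frac N2\log_2(4N)$. Taking $N=3T$ proves (5).

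For (6), take $\theta=0$ and $h=\mathbf 1_{A^c}$. For (7), apply (5) with $s\theta$ in place of $\theta$ and $h=e^{s(f-\langle\theta,\Psi\rangle)}$:

$$\log\mathbb E\,e^{\alpha s\sum_rf(Y^r)}\le\alpha\Big(\frac{\kappa s^2|\theta|^2}2+K\log\mathbb E_Pe^{s(f-\langle\theta,\Psi\rangle)}\Big).$$

Since $\mathbb E_P\Psi=0$, the two sides agree to first order at $s=0$. Comparing second derivatives gives (7). □

### A.4 FEATURES FOR SEMANTIC CLASSES

*Proof of Theorem 2.* Let $\Phi(v)$ be the vector of conditional class probabilities. It is a martingale along the output and has norm at most one.

Call a child *common* if $q_v(c)\ge\gamma$. For a common child put $\psi^\circ_c=\Phi(c)-\bar\Phi_v$, where $\bar\Phi_v$ is the $q_v$-weighted mean over common children. For the other children put $\psi_c^\circ=0$. These features are centered, and

$$W_v^\circ\le\gamma^{-1}\sum_cq_v(c)|\psi_c^\circ|^2\le\gamma^{-1}\sum_cq_v(c)|\Phi(c)-\Phi(v)|^2 .$$

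By orthogonality of martingale increments, the expected sum of $W^\circ$ from any prefix onward is at most $1/\gamma$. In particular, each $W_v^\circ\le1/\gamma$.

Cut the output path into segments, closing a segment as soon as its sum of $W^\circ$ exceeds $2/\gamma$. Each segment has sum at most $3/\gamma$. By Markov's inequality, each is closed with conditional probability at most $1/2$. So for an integer $j\ge1$, the total exceeds $\tau=3j/\gamma$ with probability at most $2^{-j}$.

Let $\psi$ equal $\psi^\circ$ until the first node at which the running sum would exceed $\tau$, and zero from that node on. These features have budget $\tau$, and $\kappa=216j\Lambda/\varepsilon$.

For a class $A$, let $R=\mathbf 1_A(Y)-P(A)-\Psi_A(Y)$, where $\Psi_A$ is the coordinate indexed by $A$. Before the cutoff, the martingale increments of $R$ are those of the coarsened outcomes defining $r_\gamma(A)$. After it, their total conditional variance is at most one. Thus $\operatorname{Var}_PR\le r_\gamma(A)+2^{-j}$. Apply (7) with $\theta$ the unit vector of coordinate $A$:

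$$\operatorname{Var}N_A\le(1+\varepsilon)\big(216j\Lambda/\varepsilon+K2^{-j}+Kr_\gamma(A)\big).$$

Taking $j=\lceil\log_2(2+K/\Lambda)\rceil$ proves (a).

For (b), every child is common. So $R=0$ unless the cutoff occurs, and $|R|\le1$ always. Take $j=\lceil4s\rceil\le5s$ and $h=e^{-sR}$. Then $K\log\mathbb E_Ph\le K2^{-j}e^s\le1$. Equation (5), with $\theta$ equal to $-s$ times the same unit vector, gives

$$\mathbb P(N_A=0)\le\exp\big(\alpha[-sKP(A)+540s^3\Lambda/\varepsilon+1]\big).$$

By hypothesis the bracket is at most $1-sKP(A)/2$. Since $\alpha\ge1/2$ and $sKP(A)\ge1080$, the claim follows. □

*Upper bounds in Corollary 1.* With pauses, use Theorem 2(a) at $\varepsilon=1$. In lockstep, apply Lemma 1 in each of the $T$ rounds with the features $\psi^\circ$ and $W=1/\gamma$. The argument of Section A.3 then gives $\operatorname{Var}N_A\le96T/\gamma$. □

### A.5 A TREE OF STAGES

Fix $m\ge1$ and put $\mu=2^{-m}$. For $0\le k\le m$, let $a_k$ be the least multiple of $\mu$ that is at least $\sqrt{2^k\mu}$. The $a_k$ are nondecreasing, $a_m=1$, and

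$$2^k\mu\le a_k^2\le(2^k+2)\mu\le3\cdot2^k\mu.\tag{13}$$

Build a binary tree whose root has level $0$ and value $1/2$. A node with value $0$ or $1$ is terminal. Any other node is a *stage*. A stage of level $k$ and value $x$ has children with values $\max\{0,x-a_k\}$ and $\min\{1,x+a_k\}$. These are the endpoints of its *interval*. All values are multiples of $\mu$, and all stages have level at most $m$. Number the stages in nondecreasing order of level, and let $k(i)$ be the level of stage $i$.

In both decoders below, a lane's value performs a martingale within its current interval. Reaching an endpoint moves the lane to that child. The event $A$ is that the final value equals $1$.

Let $X_i^r$ be the displacement of lane $r$ during stage $i$, or zero if the lane does not visit it. Put $S_i=\sum_rX_i^r$, and let $N_i$ count the lanes visiting $i$. Define

$$Z=\sum_iS_i^2+3\mu K^2 .$$

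**Lemma 3.** *Pathwise, $Z\ge0$, even if some lanes abandon the tree partway through a stage. If all lanes reach terminal nodes, then for every level $k$,*

$$\sum_{i:\,k(i)=k}a_k^2N_i^2\le6Z.\tag{14}$$

*Proof.* Write $Z=\sum_{r,s}(\Gamma_{rs}+3\mu)$, where $\Gamma_{rs}=\sum_iX_i^rX_i^s$. Suppose the last stage common to $r$ and $s$ has level $k$. At each earlier level $l$, both lanes moved to the same nonterminal child, so their displacements were equal and of size $a_l$. By (13),

$$\Gamma_{rs}\ge(2^k-1)\mu-a_k^2\ge-3\mu .$$

This proves $Z\ge0$.

If both lanes end at the same terminal node $z$, their last displacements also agree. Then $\Gamma_{rs}+3\mu\ge2^{|z|-1}\mu$, where $|z|=k+1$ is the level of $z$. Hence $Z\ge\frac\mu2\sum_z2^{|z|}N_z^2$, where $N_z$ counts the lanes ending at $z$.

The terminal nodes below a stage $i$ of level $k$ satisfy $\sum_z2^{k-|z|}=1$. Cauchy–Schwarz gives $N_i^2\le\sum_{z\text{ below }i}2^{|z|-k}N_z^2$. Multiplying by $a_k^2\le3\cdot2^k\mu$ and summing over the level proves (14). □

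### A.6 SEPARATE TIME WINDOWS

*Proof of Theorem 3.* Let $J=\lceil\log_2(4/\eta)\rceil$. Give the stages consecutive disjoint windows of token positions, in their numbered order. The window of stage $i$ has length $J+m-k(i)$.

During the window of its current stage, a lane uses bold play (Dubins & Savage, 1965): a fair token moves its value up or down by the distance to the nearer endpoint. Each such token ends the stage with probability at least $1/2$. While waiting for a window, the lane emits forced tokens.

A lane whose window closes before its stage ends is *late*. It waits until all windows have passed and then uses bold play on $[0,1]$. This takes at most $m$ tokens, because its value is a multiple of $2^{-m}$.

The decoder has floor $1/2$, and $P(A)=1/2$. Its depth is at most

$$\sum_{k=0}^m2^k(J+m-k)+m\le2^{m+1}(J+2).$$

A lane is late with probability at most $\sum_k2^{-(J+m-k)}\le\eta/2$. Its total variance is $1/4$, of which the final bold play accounts for at most $\eta/8$. Hence $\sum_i\mathbb E(X_i^r)^2\ge1/4-\eta/8$.

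Under a lockstep coupling, the sum of the lane values is a martingale, and the $S_i$ are its increments over disjoint sets of rounds. They are therefore orthogonal. Using $\Gamma_{rs}\ge-3\mu$ for $r\ne s$,

$$\operatorname{Var}N_A\ge\sum_i\mathbb ES_i^2\ge K(1/4-\eta/8)-3\mu K^2 .$$

Choose the largest $m$ with $2^{m+1}(J+2)\le T$, so that $\mu\le4(J+2)/T$. Then (9) holds whenever $K\le\eta T/(96(J+2))$. If this range contains a positive integer, then $m\ge1$, as required. Otherwise the bound is vacuous and a single fair token serves as the decoder. □

### A.7 SEPARATE STEP SIZES

*Proof of Theorem 4.* Fix $\delta\in(0,1/20)$, to be chosen in terms of $\eta$. Choose an integer $J$ with $6\cdot2^{-J}\le\delta$, and a power $\rho$ of $1/2$ with $144\rho\le\delta$. Let $n=\lfloor1/\gamma\rfloor-1$, so that $1/(3\gamma)\le n\le1/\gamma-1$.

Put $K_0=c_\eta\gamma^{-1}\log T$. We may assume $K_0\ge1$, since otherwise a single fair token suffices. Let $m$ be the least positive integer with $2^m\ge54JK_0/(\delta^2n)$. For $K\le K_0$ we then have

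$$\omega:=3\mu K^2/n\le\delta^2K/(18J).\tag{15}$$

We first construct a decoder of unbounded depth and truncate it at the end.

**The walks.** Define meshes by

$$u_1=\mu/n,\qquad u_{i+1}=\rho_iu_i,\qquad\rho_i=\rho\,2^{k(i)-m}.$$

Each $u_i$ divides $\mu$. Stage $i$ is a walk on the grid of mesh $u_i$ in its interval. Label the grid points $0,\dots,M$, where $M\le2a_{k(i)}/u_i$. From an interior point $\ell$, put $n'=\min\{n,\ell\}$. One token moves the walk to $\ell+1$ with probability $n'/(n'+1)$ and to $\ell-n'$ otherwise. The walk is a martingale, it exits exactly at an endpoint, and both token probabilities are at least $\gamma$.

Consider the function $\ell(M-\ell)/n+\ell\log_2(M/\ell)$, taken to be zero at $\ell=0$. Both terms are concave and nonnegative, so each has nonpositive drift. The first has drift $-1$ when $\ell\ge n$. The second has drift $-\ell\log_2(1+1/\ell)\le-1$ when $\ell\le n$. From any stopping time, the expected number of a lane's remaining moves in stage $i$ is therefore at most

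$$\frac{M^2}{4n}+M\le H_i:=\frac{3a_{k(i)}^2}{nu_i^2}.\tag{16}$$

The inequality uses $nu_i\le\mu\le a_{k(i)}$.

**Covariance under any schedule.** Suppose lanes $r\ne s$ are active in the same round, in stages $i\le j$ respectively. Their increments satisfy $\Delta\le u_i$ and $\Delta'\le u_j$, and both have conditional mean zero. Since $(u_i-\Delta)(u_j-\Delta')\ge0$, their conditional covariance is at least $-u_iu_j$.

Apply (16) at the first time when $r$ is in stage $i$ and $s$ is in stage $j$. The expected number of such shared rounds is at most $H_i\,\mathbb P(r\text{ visits }i,\ s\text{ visits }j)$.

The displacements $X_i^r$ and $X_j^s$ are limits of bounded martingales, so their covariance is the sum of the covariances in single rounds. Thus

$$\mathbb EX_i^rX_j^s\ge-\frac3n\,\frac{u_j}{u_i}\,a_{k(i)}^2\,\mathbb P(r\text{ visits }i,\ s\text{ visits }j).$$

A single lane's displacements in different stages are orthogonal. Put $y_i=a_{k(i)}N_i$. Summing over lanes and using $a_{k(i)}\le a_{k(j)}$ gives

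$$\mathbb ES_iS_j\ge-\frac3n\frac{u_j}{u_i}\,\mathbb Ey_iy_j\quad(i<j),\qquad\quad\mathbb ES_i^2\ge\sum_r\mathbb E(X_i^r)^2-\frac3n\mathbb Ey_i^2 .\tag{17}$$

**Within stages.** Let $D=\sum_i\mathbb ES_i^2$, so that $\mathbb EZ=D+n\omega$. We claim that

$$D\ge K(1/4-3\delta).\tag{18}$$

Each lane has $\sum_i\mathbb E(X_i^r)^2=1/4$. The bound $\Gamma_{rs}\ge-3\mu$ therefore gives $D\ge K/4-n\omega$. If $n\le18J/\delta$, this proves (18) by (15).

If $n>18J/\delta$, sum the second inequality of (17) over the levels $k>m-J$. The omitted levels carry variance at most $\sum_{k\le m-J}a_k^2\le6\cdot2^{-J}\le\delta$ per lane. By (14) and (15),

$$D\ge K(1/4-\delta)-\frac{18J}n\mathbb EZ\ge K(1/4-2\delta)-\delta D .$$

This again gives (18).

**Across stages.** For $i<j$ we have $u_j/u_i\le2^{-(j-i-1)}\rho_i$ and $\rho_i\le\rho_j$. Hence, by (14),

$$\sum_{i<j}\frac{u_j}{u_i}y_iy_j\le\sum_{i<j}2^{-(j-i)}\big(\rho_iy_i^2+\rho_jy_j^2\big)\le2\sum_i\rho_iy_i^2\le12\rho Z\sum_{k=0}^m2^{k-m}\le24\rho Z .$$

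Since $N_A-K/2=\sum_iS_i$, equations (15), (17) and (18) yield

$$\operatorname{Var}N_A\ge D-\frac{144\rho}n\mathbb EZ\ge(1-\delta)D-\delta\omega\ge K(1/4-5\delta).\tag{19}$$

**Truncation.** There are at most $2^k$ stages of level $k$, so

$$\sum_i\log_2(1/\rho_i)\le\sum_{k=0}^m2^k\big(\log_2(1/\rho)+m-k\big)\le2^{m+1}\log_2(2/\rho).$$

By (16), the expected remaining output length from any prefix is at most

$$H=3(m+1)\,n\,4^m(2/\rho)^{2^{m+2}}\le\gamma^{-1}e^{C_\delta2^m}.$$

Here and below, $C_\delta$ denotes constants depending only on $\delta$. Our choice of $m$ gives $2^m\le2+C_\delta c_\eta\log T$, and $\gamma^{-1}\le\sqrt T$. For small $c_\eta$ it follows that $H\le C_\delta T^{2/3}$.

Repeated use of Markov's inequality shows that the output length exceeds $T$ with probability at most $2^{-\lfloor T/\lceil2H\rceil\rfloor}$. Since $1\le K_0\le c_\eta\sqrt T\log T$, decreasing $c_\eta$ forces $T$ to be large. We can therefore make this probability at most $\delta^2/K_0^2$.

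Cut the decoder at depth $T$ and exclude the new leaves from $A$. Then $|P(A)-1/2|\le\delta^2$. Any causal coupling on the cut decoder extends to the uncut one: after all lanes stop, continue the cut lanes independently. By the triangle inequality, the two versions of $N_A$ differ by at most $K\delta/K_0\le\delta$ in $L^2$. So (19) gives, on the finite decoder,

$$\sqrt{\operatorname{Var}N_A}\ge\sqrt{K(1/4-5\delta)}-\delta .$$

Choosing $\delta$ small in terms of $\eta$ proves (9). □

Theorems 3 and 4 with $\eta=1/4$ give the lower bounds in Corollary 1.
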